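# A Balanced Particle PHD Filter: Time-Uniform Convergence and the Exact Bayes Intensity in Dense Scenes

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Probability Hypothesis Density (PHD) filter makes a Poisson approximation at every scan. Its particle implementation therefore converges to the PHD recursion, not to the first moment of the optimal Bayes filter. This article closes that gap for dense scenes without enumerating data associations. The PHD update is one pass of a scaling iteration, and completing the iteration gives a *balanced* PHD filter. We assume Poisson births and clutter, no spawning, a survival probability bounded away from one, and motion and measurements that are local to spatial cells. Each cell has $O(n)$ births per scan, and the transition kernel is at most $O(1/n)$ times the birth intensity. For every measurement sequence, the balanced intensity then equals the exact Bayes intensity up to a pointwise relative error $O(1/n)$. This order is sharp, whereas the PHD filter can have a relative error of order one. For every $n\ge1$ and bounded importance ratios, a windowed particle implementation approximates the balanced filter with mean square error $O(1/N)$, plus a term that decays with the window length. No mixing is assumed. The constants are polynomial in the model bounds and the local measurement load, and do not otherwise depend on time, scene size or the sensor.**

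## I. Introduction

The PHD filter [1] propagates an intensity in place of the multi-target posterior. Clark and Bell [2] proved that its particle implementation converges, with a mean square error inversely proportional to the number of particles. Related bounds and a central limit theorem are given in [3], [4].

Two questions remain. First, the constants in these bounds can grow with time. Caron, Del Moral, Pace and Vo [5] obtained time-uniform bounds for small clutter intensity and sufficiently high detection probability and birth rate. Second, all these results compare the particles with the PHD recursion. As [2] points out, that recursion is itself an approximation, and adding particles does not remove its error. One would like a first-moment algorithm that stays close to the *true* posterior intensity for all time.

We give such an algorithm for dense scenes, in which many targets are born within one step's reach of any target. The PHD filter fixes the normalizing factor of a measurement when it arrives. The balanced filter revises these factors until every measurement in a window is explained exactly once in expectation. A window of one scan gives the PHD filter.

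Scaling algorithms of this type are known. Haasler *et al.* [6] derived one for a fixed population on a finite hidden Markov chain, justified by a large-deviation approximation. Singh *et al.* [7] introduced sliding-window versions and assessed them numerically. Williams and Lau [8] retain past association constraints in a different convex free energy. Scaling also approximates permanents and hypergraph matching sums [9], [10], and the stability of many-marginal Schrödinger bridges is studied in [11].

The contribution here is the error analysis. To our knowledge, no earlier result bounds the error of a first-moment filter against the Bayes intensity pointwise and uniformly in time and scene size. The main idea is that a sample from the exact posterior behaves like a particle approximation of the balanced filter, so one stability estimate controls both errors. The proofs adapt Chatterjee's approach to mean-field equations [12] and the weighted energy method for decay of sensitivity (compare [13]).

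Sections II and III give the notation and the model. The algorithm is in Section IV and the results are in Section V. Proofs are given in the appendices.

## II. Point Processes

The *intensity*, or PHD, of a point process assigns to each set the expected number of points in it. We write $\langle\mu,\varphi\rangle=\int\varphi\,d\mu$, and $\|\varphi\|$ for the supremum norm. A Poisson process $\Pi$ with intensity $\Lambda$ satisfies the Mecke formula [14, Theorem 4.1]: for measurable $H\ge0$,

$$E\sum_{x\in\Pi}H(x,\Pi)=\int E\,H(x,\Pi+\delta_x)\,\Lambda(dx).\tag{1}$$

## III. Multiple Target Tracking Model

At time $s\ge1$, targets are born as a Poisson process with intensity $\gamma_s$. The initial targets are included in $\gamma_1$. Targets evolve independently and do not spawn. A target at $x$ survives with probability $P_S(x)$ and then moves according to $f_s(dy|x)$. We put $\phi_s=P_Sf_s$.

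A target is detected with probability $P_D(x)$ and has likelihood $g(z|x)$. Clutter is Poisson with intensity $\kappa$. Write $\nu=1-P_D$ and $\psi_z=P_D\,g(z|\cdot)$. All these quantities may depend on time.

The scans $Z_1,\dots,Z_t$ are fixed and arbitrary, except where they are said to be generated by the model. The intensity of the targets at time $s\le t$ under the exact posterior given $Z_{1:t}$ is denoted by $D^*_{s|t}$.

The state space is divided into finitely many *cells*, indexed by points of $\mathbb Z^p$. A single cell is allowed. Each measurement is assigned to a cell. A *site* $v=(s,j)$ consists of a time $s\le t$ and a cell $j$. The number of measurements at $v$ is $m(v)$, and $|v-w|$ is the supremum distance between sites.

We fix constants $n\ge1$ and $K\ge2$, whose roles are set out in Section V-A, and write

$$\phi_s(x,dy)=n^{-1}k_s(x,y)\,\gamma_{s+1}(dy).\tag{2}$$

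For $z\in Z_s$ define

$$\bar\kappa_z=\frac{\kappa(z)}{\kappa(z)+\langle\gamma_s,\psi_z\rangle},\qquad \pi_z(dx)=\frac{\psi_z(x)\gamma_s(dx)}{\kappa(z)+\langle\gamma_s,\psi_z\rangle}.$$

A *marked state* is a pair $(x,z)$ with $z\in Z_s$, or a pair $(x,\emptyset)$ for a missed detection. Marked states carry the measure

$$\mu_s(dx,\emptyset)=n^{-1}\nu(x)\gamma_s(dx),\qquad \mu_s(dx,z)=n^{-1}\pi_z(dx).$$

The site of $(x,z)$ is that of $z$, and the site of $(x,\emptyset)$ is that of $x$. A family of positive *multipliers* $a_z$ is regarded as a function $a$ on marked states, with $a_\emptyset=1$.

### A. The PHD Filter

Write the predicted PHD as $F_s\gamma_s$. The recursion of [1] becomes

$$F_1=1,\qquad F_{s+1}(y)=1+\langle\mu_s,\,aF_s\,k_s(\cdot,y)\rangle,\tag{3}$$

with $a_z=1/(\bar\kappa_z+\langle\pi_z,F_s\rangle)$. The updated PHD is $F_s(\nu\gamma_s+\sum_{z\in Z_s}a_z\pi_z)$.

### B. The Balanced PHD Filter

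Let $\eta_s=1-P_S$ for $s<t$, and let $\eta_t=1$. We keep (3) and add

$$B_t=1,\qquad B_s(x)=\eta_s(x)+\langle\mu_{s+1},\,k_s(x,\cdot)\,aB_{s+1}\rangle,\tag{4}$$

$$a_z=\frac1{\bar\kappa_z+\langle\pi_z,F_sB_s\rangle},\qquad z\in Z_s.\tag{5}$$

The *balanced intensity* is

$$D_{s|t}=F_sB_s\Big(\nu\gamma_s+\sum_{z\in Z_s}a_z\pi_z\Big).\tag{6}$$

Replacing $B$ by $1$ in (5) and (6) recovers the PHD filter.

With $u_z=\log a_z$, equations (5) are the stationarity conditions of

$$\Phi(u)=\sum_z(\bar\kappa_ze^{u_z}-u_z)+n\sum_s\langle\mu_s,aF_s\eta_s\rangle=\int e^{u(\tau)}W(d\tau)-\sum_zu_z.\tag{7}$$

The second form comes from expanding (3). Here $\tau$ ranges over false alarms and marked single-target paths, $W$ is a finite positive measure, and $u(\tau)$ is the sum of $u_z$ over the measurements used by $\tau$. In particular, $\Phi$ is convex.

## IV. Balanced Particle PHD Filter Algorithm

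The algorithm has a particle number $N$ and a window length $L$. It uses marginal weights as in [15], measurement-driven particles as in [16], and a window as in [7]. The *strata* at time $t$ are the measures $\pi_z$, $z\in Z_t$, and the restrictions of $n^{-1}\nu\gamma_t$ to the cells.

**Step 0:** *Initialization*

• Set $t=1$ and $F_1^N=1$.

**Step 1:** *Sampling Step*

• For each stratum $\sigma$, draw $N$ conditionally independent particles from a proposal $q$. The proposal may depend on $Z_{1:t}$ and on all particles from earlier times. Different strata need not be sampled independently.

• Give each particle the weight $N^{-1}d\sigma/dq$. This defines $\sigma^N$, and hence $\mu_t^N$.

• If $t>1$, put $k^N_{t-1}(x,y)=\chi_{t-1}(x)k_{t-1}(x,y)$, where

$$\chi_{t-1}(x)=\min\Big\{1,\ \frac{1-1/K}{\int k_{t-1}(x,y)\,\mu_t^N(dy,\emptyset)}\Big\}.\tag{8}$$

**Step 2:** *Balancing Step*

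• Put $s_0=\max(1,t-L+1)$, and freeze the multipliers of all scans before $s_0$.

• Solve (3)–(5) on the scans $s_0,\dots,t$, with $\mu^N,\pi^N,k^N$ in place of $\mu,\pi,k$. Call the solution $F^N,B^N,a^N$.

The equations can be solved by *sweeps*. Start with one forward pass through the window using $B=1$. A sweep is then a backward pass followed by a forward pass. On visiting a scan, apply (5) to all its measurements, with $F_s$ and $B_s$ computed from the current multipliers.

**Step 3:** *Output Step*

• Return $\langle D^{N,L}_{t|t},\varphi\rangle=n\langle\mu_t^N,a^NF_t^N\varphi\rangle$. Increase $t$ and go to Step 1.

## V. Convergence for the Balanced Particle PHD Filter

### A. Criteria for Convergence

We assume the following throughout.

• **(C1)** Every cell has $\gamma_s$-mass at most $Kn$.

• **(C2)** We have $P_S\le1-1/K$, and (2) holds with $0\le k_s\le K$. Also $k_s(x,y)=0$ if the cells of $x$ and $y$ are at distance greater than one.

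• **(C3)** The function $\psi_z$ vanishes on cells at distance greater than one from the cell of $z$, and $0<\kappa(z)+\langle\gamma_s,\psi_z\rangle<\infty$.

• **(C4)** For the cell strata, $d\sigma/dq\le K$. For the measurement strata, $1/K\le\bar\kappa_z+d\pi_z/dq\le K$.

Condition (C4) concerns only the particles, and it holds when each normalized stratum is sampled exactly. The transition density needs no lower bound. The likelihood may be arbitrarily sharp, the detection probability is unrestricted, and clutter may be absent.

Dense scenes correspond to large $n$ with $K$ fixed. Sparse scenes are also covered. For example, take a bounded field of view with a bounded transition density, a birth density bounded above and below, and $\sup P_S<1$. Then (C1) and (C2) hold with one cell, $n=1$ and some $K$.

The measurements enter the bounds only through the *load*

$$K_w=\max\Big\{K,\ \max_v\frac{m(v)}{n\,(1+\log(1+|v-w|))}\Big\}.\tag{9}$$

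If every site has at most $Kn$ measurements, then $K_w=K$. The symbol $C_w$ stands for $K_w^A$, where the exponent $A$ depends only on $p$ and may increase from line to line.

### B. Convergence of the Mean Square Errors

**Lemma 0**

Equations (3)–(5) have a unique solution, both for the exact model and in Step 2. At each site $v$ it satisfies $1\le F\le C_v$, $1/K\le B\le C_v$ and $1/C_v\le a_z\le K^2$.

Given functions $F'\ge1$ and $B'\ge1/K$, define $a'$ by (5). Let $\tilde F$ and $\tilde B$ be the right-hand sides of (3) and (4) evaluated at $F',B',a'$, with $\tilde F_1=\tilde B_t=1$. The *residuals* are $R^F=F'-\tilde F$ and $R^B=B'-\tilde B$.

We call $(F',B')$ a *trial pair* if, in addition, $F',B'\le C_v$ at each site $v$. The pair may be random. Put

$$\varrho(v)=\sup_{x\in v}E\big[R^F(x)^2+R^B(x)^2\big].$$

**Lemma 1**

For every trial pair and every site $w$,

$$\sup_{x\in w}E\big[(F'-F)^2(x)+(B'-B)^2(x)\big]\le C_w\sum_ve^{-\sqrt{|v-w|}/C_w}\varrho(v).\tag{10}$$

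In particular, if $\varrho(v)\le C_v\varepsilon^2$ at every site, then the left-hand side is at most $C_w\varepsilon^2$.

**Lemma 2**

There is a trial pair with $F'=F^N$ on the window such that $\varrho(v)\le C_v/N$ at all sites later than $s_0$. If $s_0=1$, this holds at all sites.

**Theorem 1**

Assume (C1)–(C4). For all $t,N,L\ge1$ and every bounded $\varphi$ supported in a cell $j$, with $w=(t,j)$,

$$E\Big[\big(\langle D^{N,L}_{t|t},\varphi\rangle-\langle D_{t|t},\varphi\rangle\big)^2\Big]\le C_w\,n^2\|\varphi\|^2\Big(\frac1N+e^{-\sqrt L/C_w}\Big).\tag{11}$$

If every site has at most $Kn$ measurements, $\sqrt L$ may be replaced by $L$.

The factor $n$ is the scale of the number of targets in a cell. General test functions are handled by adding over cells.

**Lemma 3**

Let $C$ be the largest $C_v$ in the window, and let $\bar m$ be the number of measurements in the window. Theorem 1 remains valid if Step 2 is stopped after $O\big(CL^2\log(CLN(\bar m+1))\big)$ sweeps.

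A sweep takes $O(N^2(1+\max_vm(v))^2)$ operations per site of the window, where the maximum is over the window. For bounded load, the cost per scan is therefore polynomial in $n$, $N$ and $L$, nearly linear in the number of cells, and bounded in time.

### C. Convergence to the Optimal Filter

Let $X$ be a set of trajectories drawn from the exact posterior. Call the first state of a trajectory a *start* and its last state an *end*. Define

$$\hat F_s(y)=1+\frac1n\sum_{\text{ends }x\text{ at }s-1}\frac{k_{s-1}(x,y)}{\eta_{s-1}(x)},\qquad \hat B_s(x)=\eta_s(x)+\frac1n\sum_{\text{starts }y\text{ at }s+1}k_s(x,y).\tag{12}$$

Let $Y_v$ be $1$ plus $n^{-1}$ times the number of starts and ends within distance five of $v$.

**Lemma 4**

For every site $v$, $E\,e^{nY_v}\le e^{C_vn}$.

**Lemma 5**

At every point of a site $v$, each residual $\hat R$ of $(\hat F,\hat B)$ satisfies $|E\hat R|\le C_v/n$ and $E\hat R^2\le C_v/n$.

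**Theorem 2**

Assume (C1)–(C3). For every measurement sequence and all $s\le t$, the Bayes intensity has a density with respect to the balanced intensity, and on each site $v=(s,j)$,

$$\left|\frac{dD^*_{s|t}}{dD_{s|t}}-1\right|\le\frac{C_v}n.\tag{13}$$

The posterior probability that a measurement $z$ at $v$ is a false alarm differs from $\bar\kappa_za_z$ by at most $C_v/n$.

Thus the expected number of targets in a cell is obtained to within $C_v$, even when the cell contains order $n$ targets.

**Theorem 3**

Assume (C1)–(C4), and let $\varphi$ and $w$ be as in Theorem 1. For every measurement sequence,

$$\frac1nE\Big[\langle D^{N,L}_{t|t}-D^*_{t|t},\varphi\rangle^2\Big]^{1/2}\le C_w\|\varphi\|\Big(\frac1n+\frac1{\sqrt N}+e^{-\sqrt L/C_w}\Big).\tag{14}$$

Suppose also that the scans are generated by the model, that the cell of a measurement is determined by its value, and that each site has at most $Kn$ expected false alarms. If the expectation includes the scans, the left-hand side is at most

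$$C\|\varphi\|\big(n^{-1}+N^{-1/2}+e^{-L^\beta}\big)$$

for all $t$. Here $C$ depends only on $K$ and $p$, and $\beta>0$ depends only on $p$.

**Proposition 1**

There is a family of models, indexed by integers $n$ and satisfying (C1)–(C3) with $K=2$, with the following properties at $t=2$.

1. For some scans of bounded load, the Bayes estimate of the number of targets is $5n+O(1)$, while the PHD filter gives $16n/3$.
2. For scans generated by the model and large $n$, these two estimates differ by at least a constant times $\sqrt n$, with probability at least $1/2$.
3. For some scans of bounded load, the error in (13) is at least a constant times $1/n$.

## VI. Discussion

Revising one multiplier per measurement has two effects. Monte Carlo errors do not accumulate, at any target density. In dense scenes, the error of the Poisson approximation also falls to $O(1/n)$. The second conclusion holds for scans that are very unlikely under the model, since no law of large numbers for the data is used.

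Theorem 2 also bears on the clutter parameter, which [2] takes as known. The derivative of the log-likelihood with respect to the logarithm of the clutter rate at a site $v$ is the posterior mean number of false alarms there, minus the prior mean. The sum $\sum_{z\in v}\bar\kappa_za_z$ gives that posterior mean to within $C_v$. The recursion therefore supplies the clutter score with bounded error per site.

There are limitations. The results concern the balanced filter, and they give no time-uniform convergence for the ordinary PHD filter, which is the case $L=1$. The comparison with the Bayes filter is informative only when $n$ is large compared with a power of the load, and the exponents have not been optimized. Spawning is excluded. In a scene with many cells, Gaussian kernels must be gated to satisfy (C2) and (C3).

## Appendix I
## Proofs of Mean Square Error Bounds

Definition (9) implies

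$$K_v\le K_w\,\ell_v,\qquad \ell_v=1+\log(1+|v-w|).\tag{15}$$

Constants at sites a bounded distance apart are therefore interchangeable. Each site has mass at most $C_v$ under $\mu$ and under $\mu^N$. The kernel $k$ connects marked states only if their sites are within distance three.

### A. Proof of Lemma 0

The exact and particle systems share three properties:

- the mark $\emptyset$ has mass at most $K$ at each site;
- $1/K\le\bar\kappa_z+\langle\pi_z,1\rangle\le K$;
- the kernel $T_s(x,dy)=k_s(x,y)\mu_{s+1}(dy,\emptyset)$ has total mass at most $1-1/K$.

For the particles, the last property is enforced by (8).

On a window, use (7) with $F_{s_0}$ held fixed. Differentiation gives

$$\partial\Phi/\partial u_z=a_z(\bar\kappa_z+\langle\pi_z,F_sB_s\rangle)-1.$$

The elements $\tau$ that use $z$ and no other measurement have mass at least $\bar\kappa_z+\langle\pi_z,\eta_s\rangle\ge K^{-2}$. Hence $\Phi$ is strictly convex and coercive, which gives existence and uniqueness.

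Clearly $F\ge1$ and $B\ge1/K$. So (5) implies

$$a_z\langle\pi_z,F_s\rangle\le K,\qquad a_z\langle\pi_z,B_s\rangle\le1.\tag{16}$$

The first inequality continues to hold for frozen multipliers, because $F_s$ depends only on earlier scans.

Consider the measure $aF_s\mu_s$. Its detected part has mass at most $Km(v)/n$ at $v$. By (3), its missed part equals $\mu_s(\cdot,\emptyset)$ plus the image of $aF_{s-1}\mu_{s-1}$ under $T_{s-1}$. Iterating, its mass at $v$ is at most

$$\sum_{r\ge0}(1-1/K)^r\sum_{v'\text{ at time }s-r,\ |v'-v|\le2r}K\big(1+m(v')/n\big)\le C_v.$$

Equation (3) now gives $F\le C_v$.

By (4) and (16), $B_s\le1+Km'/n+T_sB_{s+1}$, where $m'$ counts the measurements at time $s+1$ within two cells. Iterating gives $B\le C_v$. The bounds on $a_z$ follow from (5).

Note that the bound on $F_s$ uses only the first inequality in (16), for scans before $s$. The bound on $B_s$ uses only the second, for scans after $s$.

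### B. Proof of Lemma 1

We argue for a fixed realization. On marked states, put

$$U=aF,\qquad V=aB,\qquad \rho=aFB,$$

with primed versions for the trial pair. Put

$$\zeta=\log(a'/a),\qquad b=\log(B'/B),\qquad h=\log(V'/V)=\zeta+b.$$

Define

$$\mathcal E_v=\int_v\big[(U'-U)^2+(V'-V)^2\big]d\mu,\qquad \mathcal R_v=\int_v\big[(R^F)^2+(R^B)^2\big]d\mu.$$

Let $\bar{\mathcal E}_v$ be the sum of $\mathcal E_{v'}$ over $|v'-v|\le3$. By (15), every local constant is at most $H_v=(K_w\ell_v)^A$ for a suitable $A$. Subtracting the equations for the two pairs and using Cauchy–Schwarz gives, at site $v$,

$$|\tilde F-F|+|\tilde B-B|\le H_v\bar{\mathcal E}_v^{1/2}.\tag{17}$$

Let $\theta_v=\exp(-c\sqrt{1+|v-w|})$, where $c\le1$ is chosen below. Let $\delta_v$ be the largest value of $|\theta_{v'}/\theta_v-1|$ over $|v'-v|\le3$. Then $\delta_v=O(c/\sqrt{1+|v-w|})$. Write $[G]=\sum_s\langle\mu_s,\theta G\rangle$.

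*The measurement equation.* By (5), $\langle\pi_z,\rho\rangle=1-\bar\kappa_za_z$, and likewise for $\rho'$. Since $\zeta=0$ on missed detections,

$$[(\rho'-\rho)\zeta]=-\frac1n\sum_z\theta_z\bar\kappa_z(a'_z-a_z)\log\frac{a_z'}{a_z}\le0.\tag{18}$$

*The backward equation.* Let $\tilde b=\log(\tilde B/B)$. For $s<t$ we have $B_s=\eta_s+\langle\mu_{s+1},kV\rangle$ and $\tilde B_s=\eta_s+\langle\mu_{s+1},kV'\rangle$. Jensen's inequality, applied once in each direction, gives

$$B\tilde b\ge\langle\mu_{s+1},kVh\rangle,\qquad \tilde B\tilde b\le\langle\mu_{s+1},kV'h\rangle.$$

Thus, at each marked state $\xi$,

$$(U'\tilde B-UB)\,\tilde b\le\int k(\xi,\xi')\big(U'(\xi)V'(\xi')-U(\xi)V(\xi')\big)h(\xi')\,\mu_{s+1}(d\xi').\tag{19}$$

At $s=t$ the left-hand side is zero.

Multiply (19) by $\theta(\xi)$, integrate, and sum over $s$. On the right, replace $\theta(\xi)$ by $\theta(\xi')$. The integrand is bounded by $H_v\big((U'-U)^2(\xi)+(V'-V)^2(\xi')\big)$, so the replacement costs at most $\sum_v\theta_v\delta_vH_v\bar{\mathcal E}_v$. Integrating out $\xi$, the right-hand side becomes

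$$\big[\big((\tilde F-1)V'-(F-1)V\big)h\big]=\big[\big((\rho'-\rho)-(V'-V)-R^FV'\big)h\big].$$

The left-hand side is $[(\rho'-\rho-U'R^B)\tilde b]$, and $|\tilde b-b|\le K|R^B|$. Rearranging, and using (17) to bound the terms that contain a residual, gives

$$[(V'-V)h]\le[(\rho'-\rho)\zeta]+\sum_v\theta_vH_v\Big(\mathcal R_v+\sqrt{\mathcal R_v\bar{\mathcal E}_v}+\delta_v\bar{\mathcal E}_v\Big).\tag{20}$$

*The forward equation.* Time reversal exchanges $(F,U,1)$ with $(B,V,\eta)$ in (3)–(5). The same argument therefore bounds $[\eta(U'-U)\log(U'/U)]$ by the right-hand side of (20).

*Conclusion.* We have $(V'-V)h\ge(V'-V)^2/H_v$, and similarly for $U$. With (18), and with $A$ now fixed,

$$\sum_v\frac{\theta_v\mathcal E_v}{H_v}\le\sum_v\theta_vH_v\Big(\mathcal R_v+\sqrt{\mathcal R_v\bar{\mathcal E}_v}+\delta_v\bar{\mathcal E}_v\Big).$$

The ratio $\theta_v/H_v$ changes by a bounded factor over distance three. Hence $\sum\theta_v\bar{\mathcal E}_v/H_v\le C_0\sum\theta_v\mathcal E_v/H_v$, with $C_0$ depending only on $p$.

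A square root dominates every power of a logarithm. We can therefore take $c=1/C_w$ such that $\delta_vH_v^2\le1/(4C_0)$ for all $v$. Also

$$H_v\sqrt{\mathcal R_v\bar{\mathcal E}_v}\le\frac{\bar{\mathcal E}_v}{4C_0H_v}+C_0H_v^3\mathcal R_v.$$

Absorbing the terms in $\bar{\mathcal E}$ gives

$$\sum_v\theta_v\mathcal E_v/H_v\le2(1+C_0)\sum_v\theta_vH_v^3\mathcal R_v.$$

Take expectations, use $|F'-F|\le|R^F|+|\tilde F-F|$ and its analogue for $B$, and apply (17) at $w$. Powers of $H_v$ are absorbed by halving $c$. This proves (10), and the last assertion follows from (15).

If $m(v)\le Kn$ everywhere, $H_v$ can be taken constant. The proof then works with $\theta_v=e^{-c|v-w|}$, which removes the square root from (10). ∎

### C. Proof of Lemma 2

Before the window, set $(F',B')=(F,B)$. On the window, set $F'=F^N$, $B'_t=1$ and

$$B'_s=\eta_s+\langle\mu^N_{s+1},k_s\,a^NB^N_{s+1}\rangle.$$

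These formulas define the functions at all states, not only at particles. By Lemma 0 this is a trial pair, and $|B'-B^N|\le C_v(1-\chi)$.

Let $\sigma$ be a stratum at a site $v$ at time $s$ in the window, and let $\Delta(G)=\langle\sigma^N-\sigma,G\rangle$. If $G$ is determined by the particles before time $s$, then (C4) gives

$$E[\Delta(G)^2\mid\text{earlier particles}]\le K^2\|G\|^2/N.\tag{21}$$

We claim that, for deterministic $G$ with $\|G\|\le K$,

$$E\,\Delta(GF')^2+E\,\Delta(GB')^2+E\,\Delta(F'B')^2\le C_v/N.\tag{22}$$

The function $F'-1$ is an integral of $k(\xi,\cdot)$ against $\mu^N_{s-1}(d\xi)$. The function $B'-\eta$ is an integral of $k(\cdot,\xi')$ against $\mu_{s+1}^N(d\xi')$. The coefficients are random, but bounded by $C_v$. The product of these two integrals therefore contributes to $\Delta(F'B')^2$ at most

$$C_v\iint\Delta\big(k(\xi,\cdot)k(\cdot,\xi')\big)^2\,\mu^N_{s-1}(d\xi)\,\mu^N_{s+1}(d\xi'),$$

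with the integrals restricted to nearby sites. Conditioning on the particles up to time $s$ replaces $\mu^N_{s+1}$ by $\mu_{s+1}$. Then (21) bounds the expectation by $C_v/N$. All other terms in (22) are of the same form with fewer integrals.

By (8) and (C2),

$$1-\chi_s(x)\le2\Big|\int k_s(x,y)\,(\mu^N_{s+1}-\mu_{s+1})(dy,\emptyset)\Big|.$$

Its mean square is at most $C_v/N$, conditionally on the particles up to time $s$. With (5) and (22), this gives

$$E(a^N_z-a'_z)^2\le C_v/N.\tag{23}$$

For $s_0\le s<t$, the residuals are

$$R^F_{s+1}=\langle\mu_s^N,a^NF'(\chi-1)k\rangle+\langle\mu^N_s-\mu_s,a^NF'k\rangle+\langle\mu_s,(a^N-a')F'k\rangle,$$

$$R^B_s=\langle\mu^N_{s+1},ka^N(B^N-B')\rangle+\langle\mu^N_{s+1}-\mu_{s+1},ka^NB'\rangle+\langle\mu_{s+1},k(a^N-a')B'\rangle.$$

The multiplier $a^N$ is bounded and constant on each stratum. Each term involves a bounded number of cell strata and at most $C_vn$ measurement strata, the latter with weight $1/n$. Minkowski's inequality and the preceding bounds give $\varrho(v)\le C_v/N$. The remaining residuals $R^B_t$ and $R^F_1$ are zero. ∎

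### D. Proof of Theorem 1

For the pair of Lemma 2,

$$n^{-1}\langle D^{N,L}_{t|t}-D_{t|t},\varphi\rangle=\langle\mu^N_t-\mu_t,a^NF'\varphi\rangle+\langle\mu_t,(a^N-a')F'\varphi\rangle+\langle\mu_t,(a'F'-aF)\varphi\rangle.$$

The first two terms have mean square at most $C_w\|\varphi\|^2/N$, by (22) and (23).

The third term is controlled by Lemma 1, since $a'_z$ is a Lipschitz function of $\langle\pi_z,F'B'\rangle$. Sites not covered by Lemma 2 have $\varrho(v)\le C_v$ and lie at distance at least $L-1$ from $w$. They contribute at most $C_we^{-\sqrt L/C_w}$ to (10). The final assertion follows from the last paragraph of the proof of Lemma 1. ∎

### E. Proof of Lemma 3

We follow the objective-decrease analysis of scaling algorithms [17]. At each visit, $F_s$ is built from multipliers set in the latest forward pass, and $B_s$ from multipliers set in the latest backward pass. These satisfy the respective inequalities in (16). All iterates therefore lie in a box $1/C\le a_z\le C$, which also contains the minimizer $u^*$. On this box, the Hessian of $\Phi$ is at least $1/C$ times the identity.

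Let $M_u=e^{u(\tau)}W(d\tau)$, and let $m_z=1+\partial\Phi/\partial u_z$ be the mass of the elements that use $z$. A visit to scan $s$ sets $m_z=1$ for $z\in Z_s$. It lowers $\Phi$ by

$$\sum_{z\in Z_s}(m_z-1-\log m_z)\ge\sum_{z\in Z_s}(\sqrt{m_z}-1)^2,$$

where $m_z$ is evaluated before the visit. The right-hand side is the squared Hellinger distance $\int(\sqrt{dM}-\sqrt{dM'})^2$ between the old and new measures.

Suppose a sweep, which has at most $2L$ visits, lowers $\Phi$ by $\Gamma$. The Hellinger distance satisfies the triangle inequality and decreases under grouping. After the sweep, each scan therefore has $\sum_{z\in Z_s}(\sqrt{m_z}-1)^2\le2L\Gamma$. Strong convexity on the box gives

$$\Phi(u)-\Phi(u^*)\le C\sum_z\min\{(m_z-1)^2,|m_z-1|\}\le CL^2\Gamma.$$

Each sweep thus multiplies the gap by at most $1-1/(1+CL^2)$. In the first sweep, $\Gamma\le C\bar m$, because all multipliers stay in the box. The stated number of sweeps reduces the gap to $1/N$.

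Since $m_z=1$ at $u^*$,

$$\Phi(u)-\Phi(u^*)=\int\big(dM_u-dM_{u^*}-\log(dM_u/dM_{u^*})\,dM_{u^*}\big).$$

This is at least the squared Hellinger distance between $M_u$ and $M_{u^*}$. The output is the integral of $\varphi$ over the paths alive at time $t$. By Cauchy–Schwarz, it differs from the output of the exact window solution by at most $C_w\|\varphi\|\sqrt{n/N}$.

Finally, every sweep ends with a forward pass. The frozen multipliers therefore satisfy $a_z\le K^2$ and the first inequality in (16), which is all that the preceding proofs require of them. ∎

## Appendix II
## Proofs of Convergence to the Optimal Filter

### A. The Posterior Distribution

The trajectories up to time $t$ form a Poisson process. A path $x_r,\dots,x_s$ has intensity $\gamma_r(dx_r)\prod_{i=r}^{s-1}\phi_i(x_i,dx_{i+1})\,\eta_s(x_s)$. Bayes' rule adds a factor $\nu$ for each missed detection, $\psi_z$ for each detection and $\kappa(z)$ for each false alarm. Every measurement is used exactly once (see also [18]).

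Substitute (2) and divide by $\prod_z(\kappa(z)+\langle\gamma_s,\psi_z\rangle)$. The posterior then has the following description.

- Independently, each $z$ is a false alarm with weight $\bar\kappa_z$, or a *node* at $x$ with weight $\pi_z(dx)$.
- The undetected nodes at time $s$ have a Poisson reference law with intensity $\nu\gamma_s$.
- Nodes at consecutive times may be *linked*, each node having at most one predecessor and one successor.

Relative to this reference law, and to counting measure on sets of links, the posterior density is proportional to

$$\prod_{\text{links }(x,y)}\frac{k(x,y)}n\ \prod_{\text{ends }x}\eta(x).\tag{24}$$

Insert a new node at $x$ at time $s$. It may be linked to one end at time $s-1$ and to one start at time $s+1$. Let $W_\iota$ be the factor by which the choice $\iota$ of links multiplies (24), and let $X^\iota$ be the resulting configuration. By (12),

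$$\sum_\iota W_\iota=\hat F_s(x)\hat B_s(x),\qquad \sum_{\iota:\text{ no successor}}W_\iota=\hat F_s(x)\eta_s(x),\qquad \sum_{\iota:\text{ no predecessor}}W_\iota=\hat B_s(x).\tag{25}$$

Two facts follow.

**(a)** By (1),

$$E\sum_{\text{undetected nodes }x\text{ at }s}H(x,X)=E\int\sum_\iota W_\iota H(x,X^\iota)\,\nu(x)\gamma_s(dx).$$

**(b)** Let $X^z$ be $X$ with the status of $z$ erased, so that its node and links, if any, are deleted. Put $\hat a_z=1/(\bar\kappa_z+\langle\pi_z,\hat F_s\hat B_s\rangle)$. Given $X^z$, the measurement is a false alarm with probability $\hat a_z\bar\kappa_z$. It is a node at $x$ with links $\iota$ with probability $\hat a_zW_\iota\pi_z(dx)$. Here all quantities are evaluated on $X^z$.

### B. Proof of Lemma 4

Condition on the portion of each detected trajectory between its first and last detections. By (24), the undetected heads and tails of these trajectories are independent. The trajectories that are never detected form an independent Poisson process.

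The empty tail has weight at least $1/K$, and tails of length $r$ have total weight at most $(1-1/K)^r$. The empty head has weight $1$. By (C1) and (C2), heads of length $r\ge1$ have total weight at most $K^2(2r+1)^p(1-1/K)^{r-1}$. These weights bound the probabilities of long heads and tails.

A head or tail of length $r$ that reaches within distance five of $v$ is attached to a measurement within distance $r+6$ of $v$. By (9), there are at most $C_vn(1+r)^{p+2}$ such measurements. Summing over $r$, the conditional mean number of these starts and ends is at most $C_vn$.

By (C1) and (C2), the mean number of never-detected trajectories that start or end there is also at most $C_vn$. Hence $n(Y_v-1)$ is bounded by twice a Poisson variable plus a sum of independent Bernoulli variables, with total mean at most $C_vn$. The bound follows from their moment generating functions. ∎

In particular, every fixed moment of $Y_v$ is at most $C_v$. Moreover, there is a threshold $y_v\le C_v$ such that, for each fixed $i$,

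$$E[Y_v^i;\,Y_v>y_v]\le C_v/n.\tag{26}$$

### C. Proof of Lemma 5

Inserting or deleting one node with its links changes each value of $\hat F$ and $\hat B$ by at most $K^2/n$. It changes $Y_v$ by at most $4/n$.

Call a function $\Xi$ of the configuration *regular* if, for a fixed $i$, we have $|\Xi|\le C_vY_v^i$ and each such move changes $\Xi$ by at most $C_vY_v^i/n$. Values of $\hat F$ and $\hat B$ within distance three of $v$ are regular. So is $\hat a_z$ for $z$ within distance two, since its denominator is at least $1/K$. Products and bounded integrals of regular functions are regular. In particular, the residuals at $v$ are regular.

We prove that every regular $\Xi$ satisfies

$$|E[\Xi\hat R]|\le C_v/n.\tag{27}$$

The choices $\Xi=1$ and $\Xi=\hat R$ then give the lemma.

Let $y$ lie in the site $v$, at time $s+1$. Split the sum defining $\hat F_{s+1}(y)-1$ into undetected and detected ends.

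For the undetected ends, apply (a) and replace $\Xi(X^\iota)$ by $\Xi(X)$. By (25) and Lemma 4, their contribution to $E[\Xi(\hat F_{s+1}(y)-1)]$ is

$$E\Big[\Xi\int\hat F_s(x)k_s(x,y)\,\mu_s(dx,\emptyset)\Big]+O(C_v/n).$$

For a measurement $z$ with node $x_z$, first replace $\Xi(X)$ by $\Xi(X^z)$. Then apply (b) and (25), and finally replace $X^z$ by $X$. Each replacement costs $O(C_v/n)$, so

$$E\Big[\Xi\,\mathbf 1\{z\text{ is an end}\}\frac{k_s(x_z,y)}{\eta_s(x_z)}\Big]=E\big[\Xi\,\hat a_z\langle\pi_z,\hat F_sk_s(\cdot,y)\rangle\big]+O(C_v/n).$$

At most $C_vn$ measurements contribute, each with weight $1/n$. Adding the contributions proves (27) for the forward residual.

For the backward residual, split the sum over starts in the same way and use the last identity in (25). The residuals of $\hat F_1$ and $\hat B_t$ are zero. ∎

### D. Proof of Theorem 2

Lemma 1 is applied twice.

*Fluctuations.* Truncate $\hat F$ and $\hat B$ at the level $K_v^A$ on each site $v$. Choose $A$ so large that no truncation occurs within distance three of $v$ when $Y_v\le y_v$. This gives a trial pair.

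On the event $Y_v\le y_v$, its residuals at $v$ equal those of $(\hat F,\hat B)$. Otherwise they are bounded by $C_v$. Lemma 5 and (26) give $\varrho(v)\le C_v/n$. By Lemma 1 and (26), at every point of $v$,

$$E(\hat F-F)^2+E(\hat B-B)^2+E(\hat F\hat B-FB)^2\le C_v/n.\tag{28}$$

By Jensen's inequality, $\langle\pi_z,\hat F\hat B\rangle$ and $\hat a_z$ also have variance at most $C_v/n$.

*Means.* Let $\bar F=E\hat F$ and $\bar B=E\hat B$. These form a trial pair by Lemma 4. Let $\bar a$ be its multipliers. Cauchy–Schwarz and (28) give

$$E\langle\pi_z,\hat F\hat B\rangle=\langle\pi_z,\bar F\bar B\rangle+O(C_v/n).$$

The reciprocal has a bounded second derivative on $[1/K,\infty)$, so Taylor's formula gives $E\hat a_z=\bar a_z+O(C_v/n)$. Bounding covariances again,

$$E[\hat a_z\hat F]=\bar a_z\bar F+O(C_v/n),\qquad E[\hat a_z\hat B]=\bar a_z\bar B+O(C_v/n).$$

The residuals of $(\bar F,\bar B)$ therefore differ from $E\hat R$ by $O(C_v/n)$. By Lemma 5, they are themselves $O(C_v/n)$. Lemma 1 now yields

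$$|\bar F-F|+|\bar B-B|+|\bar a_z-a_z|\le C_v/n.\tag{29}$$

*The intensity.* Facts (a) and (b), with (25), give the exact formula

$$D^*_{s|t}(dx)=E[\hat F_s\hat B_s](x)\,\nu(x)\gamma_s(dx)+\sum_{z\in Z_s}E\big[(\hat a_z\hat F_s\hat B_s)(x;X^z)\big]\,\pi_z(dx).$$

Replacing $X^z$ by $X$ costs $O(C_v/n)$. By (28) and (29), the coefficients equal $F_sB_s+O(C_v/n)$ and $a_zF_sB_s+O(C_v/n)$. The leading terms are the coefficients in (6), and they are at least $1/C_v$. This proves (13).

The false alarm probability is $\bar\kappa_zE[\hat a_z(X^z)]$, which is $\bar\kappa_za_z+O(C_v/n)$ by the same estimates. ∎

### E. Proof of Theorem 3

By Lemma 0, a cell has $D_{t|t}$-mass at most $C_wn$. So (14) follows from Theorems 1 and 2.

Under the model, $m(v)$ is Poisson, since the trajectories are Poisson and each produces at most one measurement per scan. By (C1)–(C3), its mean is at most $Cn$. A Chernoff bound gives, for $y$ larger than a constant,

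$$P(K_w>y)\le\sum_v\exp\big(2Cn-yn(1+\log(1+|v-w|))\big)\le Ce^{-y/2}.$$

Thus every moment of $K_w$ is bounded uniformly in $t$ and $w$. Write $C_w=K_w^A$, square (14), and average over the scans. For the last term, split the expectation according to whether $K_w\le L^{1/(2A+2)}$. Any $\beta<1/(2A+2)$ gives the result. ∎

### F. Proof of Proposition 1

Take a single state, with $\gamma_s=n$, $P_S=1/2$ and $P_D=1$. Let the likelihood be uniform on $[0,1]$, and let $\kappa=n$ there. Then $k$, $\bar\kappa_z$ and $\langle\pi_z,1\rangle$ all equal $1/2$.

If the two scans have $ny_1$ and $ny_2$ measurements, equations (3)–(5) reduce to

$$F_2=1+\frac{y_1}{2(1+B_1)},\qquad B_1=\frac12+\frac{y_2}{2(1+F_2)}.\tag{30}$$

The estimated number of targets at time 2 is $ny_2F_2/(1+F_2)$. The PHD filter uses $F^0=1+y_1/4$ in place of $F_2$.

*Part 1.* For $(y_1,y_2)=(4,8)$, the solution is $F_2=5/3$, $B_1=2$, while $F^0=2$. The two estimates are $5n$ and $16n/3$. Now apply Theorem 2.

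*Part 2.* Under the model, $(y_1,y_2)\to(2,5/2)$ in probability. Equations (30) give

$$F_2-F^0=\frac{y_1(1+F_2-y_2)}{8(1+B_1)(1+F_2)}.$$

Hence $|F_2-F^0|\ge c\,|1+F^0-y_2|$ when $y_1,y_2\in[1,4]$, for a constant $c>0$. The count $ny_2$ includes a Poisson($n$) number of false alarms, independent of everything else. So $|1+F^0-y_2|\ge c'/\sqrt n$ with probability at least $3/4$, for a small $c'>0$ and large $n$. The balanced and PHD estimates then differ by at least a constant times $\sqrt n$, and Theorem 2 completes the argument.

*Part 3.* Take $4n$ measurements in the first scan and one in the second. In (24), a first-scan measurement has total weight $3/4$ if it is unlinked, and $1/(4n)$ if it is linked to the second measurement. The exact expected number of targets at time 2 is therefore $F^*/(1+F^*)$, with $F^*=7/3$. By (30),

$$F_2=1+\frac4{3+1/(n(1+F_2))},$$

so $F^*-F_2$ is of exact order $1/n$. ∎
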